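# The sharp recovery order of $L_1$ over $L_2$ minimization for nonnegative signals in coherent dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio $L_1/L_2$ is a popular substitute for the $L_1$ norm on coherent dictionaries, and its standard test is the $m\times n$ oversampled DCT with factor $F$. We determine the sparsity up to which it recovers all signals on this dictionary. First, we prove a stability inequality, with the optimal exponential rate, for sequences with few sign changes. Second, for every fixed $F>2$ and $n$ polynomially larger than $m$, we show that the nonnegative $L_1/L_2$ model has recovery order $(1+o(1))\log m/(8\log\cot\frac{\pi}{2F})$. Third, we show that the nonnegative $L_1$ model has order at least $cm/\log^3m$, whatever the coherence and without separation of the support. Thus $L_1$ is exponentially better than $L_1/L_2$ for uniform recovery of nonnegative signals. The third result follows from a deterministic principle, valid in every dimension, which transfers the spherical section property of a Nyquist-rate matrix to all its refinements.

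**Keywords:** sparse recovery · coherent dictionary · nonnegative signal · spherical section property · super-resolution

---

A sparse vector $\mathbf x_0\in\mathcal X$, where $\mathcal X$ is $\mathbb R^n_+$ or $\mathbb R^n$, is to be reconstructed from $\mathbf b=A\mathbf x_0\in\mathbb R^m$. Two competing models are

$$\min\{R(\mathbf x):=\|\mathbf x\|_1/\|\mathbf x\|_2\ :\ A\mathbf x=\mathbf b,\ \mathbf x\in\mathcal X\}\tag{1}$$

and

$$\min\{\|\mathbf x\|_1\ :\ A\mathbf x=\mathbf b,\ \mathbf x\in\mathcal X\}.\tag{2}$$

The usual reason for preferring (1) is that (2) deteriorates when the columns of $A$ are nearly parallel [1–3]. The usual evidence comes from the oversampled DCT

$$A_{ij}=m^{-1/2}\cos(2\pi w_ij/F),\qquad 1\le i\le m,\quad 1\le j\le n,\tag{3}$$

where the $w_i$ are independent and uniform on $[0,1]$. The Nyquist rate is $F=2$, and the coherence grows with $F$.

Tao and Zhang [1] treated both choices of $\mathcal X$. They gave conditions for the existence of solutions, showed that local minimizers use independent columns, and designed a convergent ADMM for the penalized nonnegative model. On (3), their method outperformed $L_1$ minimization, which was run without the sign constraint. Recovery guarantees for (1) rest on conditions on the feasible set or on the null space [1–4]. They leave open how many nonzeros (1) recovers on (3), and whether its advantage survives when (2) also uses the signs. Tran and Webster [5] observed that nonconcave penalties need not improve on $L_1$ in uniform recovery.

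For nonnegative signals, separation of the support is known to be unnecessary under algebraically structured measurements, such as consecutive frequencies, Chebyshev systems and difference sets [6–9]. Guarantees for convex programs with random frequencies assume separation or incoherence [10–12]. Gap-free Fourier interpolation [13] uses other decoders. Noise amplification on a fine grid is known as a power of the super-resolution factor [14, 15]. Here we need its exact exponential rate in the sparsity, which is classical for consecutive supports [16].

Call the largest $s$ for which a model recovers every $s$-sparse signal its *recovery order*. For fixed $F>2$ we obtain the following orders.

| | $\mathcal X=\mathbb R^n$ | $\mathcal X=\mathbb R^n_+$ |
|---|---|---|
| $L_1/L_2$ model (1) | bounded | $(1+o(1))\dfrac{\log m}{8\log\cot\frac{\pi}{2F}}$ |
| $L_1$ model (2) | bounded | at least $cm/\log^3m$ |

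There are three contributions.

1. We find the optimal exponential rate of stability for sequences with few sign changes and arbitrary support (Theorem 1).
2. We determine the order of the nonnegative $L_1/L_2$ model, including its constant. Above that order, the true signal need not even be a local minimizer (Theorem 2).
3. We prove that a spherical section property at the Nyquist rate implies stable nonnegative $L_1$ recovery on every finer grid and on the continuum, in any dimension (Theorem 3).

Section 1 fixes notation and collects the cited tools. Section 2 proves the stability inequality. Sections 3 and 4 treat (1) and (2), respectively. Section 5 concludes.

## 1 Preliminary

We write

$$\alpha=2\pi/F,\qquad \theta_i=\alpha w_i,\qquad \Lambda=\log\cot(\alpha/4),\qquad t_+=\max\{t,0\}.$$

Thus $\Lambda>0$ for $F>2$. For a sequence $g$ put $\hat g(\theta)=\sum_jg_je^{\mathrm ij\theta}$. Lebesgue measure is denoted by $|\cdot|$. Constants $c,C>0$ may change from line to line.

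**Definition 1.** The *recovery order* of (1) or (2) is the largest $s$ such that every $\mathbf x_0\in\mathcal X$ with $1\le\|\mathbf x_0\|_0\le s$ is the unique global solution for $\mathbf b=A\mathbf x_0$.

**Assumption A.** The numbers $F>2$, $\delta\in(0,1]$ and $K$ are fixed, $m\to\infty$, and $m^{1+\delta}\le n\le m^K$.

**Lemma 1** ([17, Theorem 1.1]). *Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ whose coordinates have modulus at most 1. Let $\kappa\ge2$ and $m\ge C\kappa\log^2\kappa\,\log(eN)$. With probability at least $1-2e^{-cm/\kappa}$, every $a\in\mathbb C^N$ satisfies*

$$\big(\mathbb E|\langle a,X\rangle|^2\big)^{1/2}\le2\Big(\frac1m\sum_i|\langle a,X_i\rangle|^2\Big)^{1/2}+\frac{\|a\|_1}{\sqrt\kappa}.$$

This is the cited theorem applied to the set $\{\|a\|_1\le\sqrt\kappa,\ \mathbb E|\langle a,X\rangle|^2=1\}$. We also use three classical results.

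- **Riesz** [18, Theorem 3.7]. For nonnegative functions, $\int f\,(g*h)$ does not decrease when all three are replaced by their symmetric decreasing rearrangements.
- **Hörmander** [19, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$, provided the right side is finite.
- **Markov and Nikolskii.** A polynomial $q$ of degree at most $D\ge1$ on a cube of half-side $r$ in $\mathbb R^d$ satisfies $\|\partial_jq\|_\infty\le D^2r^{-1}\|q\|_\infty$ and $\|q\|_\infty\le C_dD^dr^{-d/2}\|q\|_{L^2}$.

## 2 Sequences with few sign changes

We construct a band-limited function with prescribed signs from a subharmonic weight, in the spirit of the Beurling–Malliavin theorem [20]. The weight is bounded by a comparison of Talenti's type (see [21]), which shows that consecutive sign changes are the worst case.

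Let $P_y$ denote convolution with $y/(\pi(x^2+y^2))$, and let $\bar P=\int_0^1P_y\,dy$.

**Lemma 2.** *Let $0<\beta<\pi$, and let $\mu$ be the indicator function of a set of length $N$. There is a continuous function $V$ with*

$$0\le V\le N\log\cot(\beta/4),\qquad V-P_1V\ge\pi\bar P\mu-\beta.$$

*Proof.* We first treat $\mu^\sharp=1_{[-a,a]}$, where $a=N/2$. Put $S_r(x)=\sqrt{(r^2-x^2)_+}$. Its Poisson extension is $\operatorname{Re}\sqrt{r^2-z^2}-\operatorname{Im}z$. Taking the normal derivative gives

$$S_r-P_1S_r=\bar Pq_r,\qquad q_r(x)=1-\frac{|x|}{\sqrt{x^2-r^2}}\,1_{\{|x|>r\}}.$$

Define

$$b=\frac{a}{\sin(\beta/2)},\qquad d\sigma(r)=\frac{2a\,dr}{r\sqrt{r^2-a^2}},\qquad V^\sharp=\int_a^bS_r\,d\sigma(r).$$

Direct integration gives $\sigma([a,b])=\pi-\beta$ and

$$V^\sharp(0)=N\log\cot(\beta/4),\qquad \int_a^{x}\frac{x\,d\sigma(r)}{\sqrt{x^2-r^2}}=\pi\quad(x>a).$$

Hence $\int_a^bq_r\,d\sigma\ge\pi\mu^\sharp-\beta$. So $V^\sharp$ is symmetric decreasing and satisfies $V^\sharp-P_1V^\sharp\ge\pi\bar P\mu^\sharp-\beta$.

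For general $\mu$, set $V_0=0$ and $V_{k+1}=(P_1V_k+\pi\bar P\mu-\beta)_+$. These functions are continuous and increase with $k$. We claim that

$$\int_EV_k\le\int_{E^*}V^\sharp$$

for every set $E$ of finite measure, where $E^*$ is the centered interval of length $|E|$.

Assume the claim for $k$. The function $P_11_{E^*}$ is a positive mixture of indicators of centered intervals. Riesz's inequality and the claim therefore give $\int_EP_1V_k\le\int_{E^*}P_1V^\sharp$. Likewise $\int_E\bar P\mu\le\int_{E^*}\bar P\mu^\sharp$. It suffices to consider $E\subset\{V_{k+1}>0\}$, and then

$$\int_EV_{k+1}\le\int_{E^*}(P_1V^\sharp+\pi\bar P\mu^\sharp-\beta)\le\int_{E^*}V^\sharp.$$

This proves the claim. Shrinking $E$ to a point gives $V_k\le V^\sharp(0)$. The limit $V$ satisfies $V=(P_1V+\pi\bar P\mu-\beta)_+$, so it has all the stated properties. ∎

**Theorem 1.** *Let $0<\alpha<\pi$ and $N\ge1$. Every finitely supported real sequence $g$ with at most $N$ sign changes satisfies*

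$$\|g\|_\infty\le C_\alpha N^C\cot^N(\alpha/4)\,\|\hat g\|_{L^2(-\alpha,\alpha)}.$$

*Proof.* Translate so that $|g_0|=\|g\|_\infty$. Choose distinct half-integers $x_1,\dots,x_N$ such that, with $\Pi(z)=\prod_i(z-x_i)$, the numbers $g_j\Pi(j)$ never take both signs. Surplus points are placed beyond the support of $g$.

Let $\mu$ be the indicator of $\bigcup_i[x_i-\frac12,x_i+\frac12]$, and let $p(z)=\int\log|z-t|\,\mu(t)\,dt$. We have

$$\log|\Pi(\zeta)|\le p(z)+C\log(2N)\quad(|z-\zeta|\le1),\qquad p(z)\le\log|\Pi(0)|+C\log(2N)\quad(|z|\le1).\tag{4}$$

Indeed, the $i$-th factor contributes an error of at most $C/(1+|\zeta-x_i|)$, with $\zeta=0$ in the second inequality.

Take $\beta=\alpha-\alpha/(2N)$ and $M=N\log\cot(\beta/4)$, so that $e^M\le C_\alpha\cot^N(\alpha/4)$. With $V$ from Lemma 2, put

$$\varphi(x+\mathrm iy)=\beta|y|-\int_0^1\big[P_{|y|+t}V(x)+p(x+\mathrm i(|y|+t))\big]\,dt.$$

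This function is continuous, even in $y$, and harmonic off $\mathbb R$. For $y>0$ we have $\partial_yp=\pi P_y\mu\in[0,\pi]$, and so

$$\partial_y\varphi=P_y(\beta+V-P_1V-\pi\bar P\mu)\ge0.$$

The jump of $\partial_y\varphi$ across $\mathbb R$ is therefore nonnegative, and $\varphi$ is subharmonic. Moreover,

$$-M-\pi\le\varphi(z)+p(z)-\beta|\operatorname{Im}z|\le0.\tag{5}$$

Let $\chi$ be a smooth cutoff supported in the unit disc and equal to 1 near 0. Solve $\bar\partial u_1=z^{-1}\bar\partial\chi$ by Hörmander's theorem. Then $v=\chi-zu_1$ is entire, $v(0)=1$, and

$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-3}\le C\sup_{|z|\le1}e^{-\varphi}.$$

The mean value inequality on unit discs, together with (4) and (5), yields

$$|\Pi(\zeta)|\,|v(\zeta)|^2\le(2N)^Ce^M|\Pi(0)|\,(1+|\zeta|)^6e^{\beta|\operatorname{Im}\zeta|}.$$

With $\eta=(\alpha-\beta)/8$, define

$$u(\zeta)=\frac{\Pi(\zeta)}{\Pi(0)}\,v(\zeta)\overline{v(\bar\zeta)}\Big(\frac{\sin\eta\zeta}{\eta\zeta}\Big)^8.$$

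This function has exponential type at most $\alpha$, and $\|u\|_{L^2(\mathbb R)}\le C_\alpha N^Ce^M$. Also $u(0)=1$, and the numbers $g_ju(j)$ never take both signs. By the Paley–Wiener theorem and Cauchy–Schwarz,

$$|g_0|\le\Big|\sum_jg_ju(j)\Big|\le\|u\|_{L^2(\mathbb R)}\|\hat g\|_{L^2(-\alpha,\alpha)}.\qquad∎$$

The base $\cot(\alpha/4)$ is optimal. Let $T_{2r}$ be the Chebyshev polynomial, and put

$$\tau(\theta)=T_{2r}\Big(\frac{\sin(\theta/2)}{\sin(\alpha/2)}\Big)=\sum_{j=0}^r\tau_j\cos j\theta.\tag{6}$$

Its Fourier coefficients have at most $2r$ sign changes. It satisfies $|\tau|\le1$ on $[-\alpha,\alpha]$, while $\tau(\pi)\ge\frac12\cot^{2r}(\alpha/4)$.

## 3 Recovery order of the $L_1/L_2$ model

Assumption A holds throughout this section, and constants may depend on $F,\delta,K$. The next lemma turns an approximate null vector into an exact one by adding a small nonnegative vector.

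**Lemma 3.** *There are constants $C,k$ such that the following assertions hold with probability tending to one. All vectors in them are supported in $[1,n/2]$.*

*(i) For every $\mathbf e\in\mathbb C^m$ there is a real vector $\mathbf y$ with $\hat y(\theta_i)=e_i$ for all $i$ and $\|\mathbf y\|_1\le m^C\|\mathbf e\|_\infty$.*

*(ii) For every smooth, real, even, $2\pi$-periodic function $G$ there is $\mathbf z\ge0$ with $\hat z(\theta_i)=G(\theta_i)$ for all $i$ and $\|\mathbf z\|_1\le C\sqrt{m\log m}\,\|G\|_{C^k}$.*

*Proof.* Put

$$L=\lfloor m^{1+\delta/2}\rfloor,\quad \Delta=m^{-1-\delta/4},\quad q=\lceil8/\delta\rceil,\quad \mathcal N_i=\{l\ne i:|\theta_l-\theta_i|\le\Delta\}.$$

By union bounds, with probability tending to one, all $\theta_i\ge\Delta$, all mutual distances are at least $m^{-3}$, and every $\mathcal N_i$ has fewer than $q$ elements. For a large fixed $k$, let

$$B(\theta)=\Big(\frac1L\sum_{j=2L}^{3L-1}e^{\mathrm ij\theta}\Big)^k.$$

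Its coefficients lie in $[0,1/L]$, sum to 1, and are supported in $[2kL,3kL]$. At distance at least $\Delta/2$ from $2\pi\mathbb Z$ we have $|B|\le\eta:=(2\pi/(L\Delta))^k=O(m^{-k\delta/4})$.

For a trigonometric polynomial $\phi$, let $[\phi]$ be twice the real part of its coefficient vector. The transform of $[\phi]$ is $\phi(\theta)+\overline{\phi(-\theta)}$.

(i) The polynomials

$$\phi_i(\theta)=B(\theta-\theta_i)\prod_{l\in\mathcal N_i}\frac{e^{\mathrm i\theta}-e^{\mathrm i\theta_l}}{e^{\mathrm i\theta_i}-e^{\mathrm i\theta_l}}$$

have coefficient $\ell_1$ norm at most $J=(\pi m^3)^q$. Each $\phi_i$ equals 1 at $\theta_i$ and has modulus at most $J\eta$ at all the other points $\pm\theta_l$.

Consider the real-linear map sending $a\in\mathbb C^m$ to the transform of $[\sum a_i\phi_i]$ at $\theta_1,\dots,\theta_m$. In the $\ell_\infty$ operator norm it is within $2mJ\eta\le\frac12$ of the identity, if $k$ is large. This proves (i), with $\|\mathbf y\|_1\le4mJ\|\mathbf e\|_\infty$.

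(ii) Define

$$b_i(\theta)=B(\theta-\theta_i)\prod_{l\in\mathcal N_i,\ l<i}\big(1-B(\theta-\theta_l)\big)$$

if $\mathcal N_i$ has fewer than $q$ elements, and $b_i=0$ otherwise. Let $Z=\sum_ib_i$.

Fix a node $\theta_h$. The nodes within $\Delta/2$ of it are mutual neighbors. Up to $O(m\eta)$, the sum $Z(\theta_h)$ therefore telescopes to $1-\prod_l(1-B(\theta_h-\theta_l))$, the product being over these nodes. The factor with $l=h$ vanishes. Thus

$$Z(\theta_h)=1+O(m\eta),\qquad Z(-\theta_h)=O(m\eta).$$

We next bound the coefficients of $Z$. Those of $b_i$ are supported in $[2kL,3kqL]$ and have modulus at most $2^q/L$. The $j$-th one equals $e^{-\mathrm ij\theta_i}$ times a function of the differences $\theta_l-\theta_i$, $l\in\mathcal N_i$. The conditional mean of this function is constant for $\theta_i\in[\Delta,\alpha-\Delta]$. So the $j$-th coefficient of $Z$ has mean $O(m(\Delta+1/j)/L)=O(1/L)$.

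Moving one node changes at most $4q+1$ of the $b_i$, because nodes in an interval of length $\Delta$ are mutual neighbors. By McDiarmid's inequality and a union bound, all coefficients of $Z$ are $O(\sqrt{m\log m}/L)$ with probability tending to one.

Normalize $\|G\|_{C^k}=1$, and let $G_L$ be its Fourier sum of degree $L$. The vector $[G_LZ]$ has entries bounded in modulus by $\zeta=C\sqrt{m\log m}/L$. Its transform at $\theta_i$ is $G(\theta_i)+O(m\eta)$. This vector, like those built in (i), is supported in $[kL,L']$, where $L'=4kqL$.

Let $\mathbf u$ be the coefficient vector of

$$\Big(\frac1L\sum_{j=0}^{L-1}e^{\mathrm ij\theta}\Big)^k\sum_{j=1}^{L'}e^{\mathrm ij\theta}.$$

It is nonnegative, equals 1 on $[kL,L']$, has sum $L'$, and satisfies $|\hat u(\theta_i)|\le L'\eta$. Set

$$\mathbf z=[G_LZ]+2\zeta\mathbf u+\mathbf y,$$

where $\mathbf y$ comes from (i) and removes the remaining interpolation error $O(m\eta)$. For large $k$ we have $\|\mathbf y\|_1\le Cm^2J\eta\le\zeta$. Hence $\mathbf z\ge0$ and $\|\mathbf z\|_1\le4\zeta L'$. All indices used are $O(L)=o(n)$. ∎

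**Theorem 2.** *Let Assumption A hold, let $\mathcal X=\mathbb R^n_+$, and fix $\varepsilon\in(0,1)$. With probability tending to one, both assertions below hold.*

*(i) Every $\mathbf x_0\ge0$ with $1\le\|\mathbf x_0\|_0\le(1-\varepsilon)\frac{\log m}{8\Lambda}$ is the unique global solution of (1).*

*(ii) Some nonzero $\mathbf x_0\ge0$ with $\|\mathbf x_0\|_0\le(1+\varepsilon)\frac{\log m}{8\Lambda}+2$ admits a feasible direction along which $R$ has negative derivative. It is therefore neither a local minimizer nor a d-stationary point of (1).*

*In particular, the recovery order of (1), divided by $\log m$, converges in probability to $1/(8\Lambda)$.*

*Proof.* (i) Apply Lemma 1 to $X=(\cos j\theta)_{j\le n}$ with $\kappa=cm/\log^3m$. Every null vector $\mathbf h$ of $A$ then satisfies

$$\Big\|\sum_jh_j\cos j\theta\Big\|_{L^2(-\alpha,\alpha)}\le C\kappa^{-1/2}\|\mathbf h\|_1.$$

Let $s=\|\mathbf x_0\|_0$, and let $\mathbf x=\mathbf x_0+\mathbf h\neq\mathbf x_0$ be feasible. Then $\mathbf h$ has at most $s$ negative entries, so its even extension has at most $4s$ sign changes. For large $m$, Theorem 1 gives

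$$\|\mathbf h\|_\infty\le Cs^Ce^{4s\Lambda}\kappa^{-1/2}\|\mathbf h\|_1\le m^{-\varepsilon/3}\|\mathbf h\|_1.$$

It follows that

$$\|\mathbf x\|_1=\|\mathbf x_0\|_1+\mathbf 1^\top\mathbf h\ge\|\mathbf x_0\|_1+\tfrac12\|\mathbf h\|_1,\qquad \|\mathbf x\|_2\le\|\mathbf x_0\|_2+m^{-\varepsilon/6}\|\mathbf h\|_1.$$

Since $R(\mathbf x_0)\le\sqrt s<\frac12m^{\varepsilon/6}$, we obtain $R(\mathbf x)>R(\mathbf x_0)$.

(ii) Take $r=2\lceil(1+\varepsilon)\log m/(8\Lambda)\rceil$ in (6). Put $h_j=\pm j^2\tau_j$ for $1\le j\le r$, and $h_j=0$ otherwise. Choose the common sign so that at most $r/2$ entries are negative. Then

$$\|\mathbf h\|_1\ge\tfrac12|\tau(\pi)-\tau(0)|\ge c\,m^{(1+\varepsilon)/2}.$$

The polynomial $T_{2r}$ is bounded by an absolute constant on the complex $r^{-2}$-neighborhood of $[-1,1]$. Apply Cauchy's estimates to $H(\theta)=\sum h_j\cos j\theta=\mp\tau''(\theta)$, and multiply by an even cutoff at scale $cr^{-2}$. This gives a function $G$ equal to $-H$ on $[-\alpha,\alpha]$ with $\|G\|_{C^k}\le Cr^{2k+4}$. It also gives $|\mathbf 1^\top\mathbf h|=|H(0)|\le Cr^4$.

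Let $\mathbf z$ come from Lemma 3(ii), and put $\mathbf v=\mathbf h+\mathbf z$. Then

$$A\mathbf v=0,\qquad \mathbf v\ge\mathbf h,\qquad \mathbf 1^\top\mathbf v\le\sqrt m\,(\log m)^C.$$

The largest entry of $\mathbf h$ is at least $\|\mathbf h\|_1/(3r)$. Let $\mathbf x_0$ equal 1 at that index, $1/(6r)$ where $h_j<0$, and 0 elsewhere. It has at most $r/2+1$ nonzeros, and $\mathbf v$ is a feasible direction at $\mathbf x_0$. Moreover $\langle\mathbf x_0,\mathbf v\rangle\ge\|\mathbf h\|_1/(6r)$ and $\|\mathbf x_0\|_1\ge\|\mathbf x_0\|_2^2$. Hence, for large $m$,

$$\|\mathbf x_0\|_2\,R'(\mathbf x_0;\mathbf v)=\mathbf 1^\top\mathbf v-\frac{\|\mathbf x_0\|_1}{\|\mathbf x_0\|_2^2}\langle\mathbf x_0,\mathbf v\rangle\le\sqrt m\,(\log m)^C-\frac{c\,m^{(1+\varepsilon)/2}}{r}<0.\qquad∎$$

**Remark 1.** The failure is not confined to the edge of the grid. Replace $\mathbf h$ by the $2r+1$ Fourier coefficients of $\pm\tau$. Lemma 3 makes the full transform of $\mathbf h+\mathbf z$ vanish at every $\theta_i$, so this vector can be translated. We obtain a failing signal with at most $r+1$ nonzeros around any index in $(r,n/2]$. The same signals also defeat $L_1-L_2$, whose derivative along $\mathbf v$ is $\mathbf 1^\top\mathbf v-\langle\mathbf x_0,\mathbf v\rangle/\|\mathbf x_0\|_2$.

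**Remark 2.** At $F=2$ the functions $\cos j\theta$ are orthogonal on $[0,\alpha]$. Lemma 1 then gives $R(\mathbf h)\ge\sqrt{\kappa/2}$ on the null space. By [4, Theorem 4.1], the bound $\inf R(\mathbf h)>3\sqrt s$ suffices for recovery, so (1) has order at least $cm/\log^3m$. Any fixed oversampling thus reduces the order from almost linear to logarithmic.

**Proposition 1.** *Under Assumption A with $\mathcal X=\mathbb R^n$, both (1) and (2) have recovery order at most $C_F$, with probability tending to one.*

*Proof.* Fix a nonzero, real, rapidly decreasing sequence $g$ with $\hat g=0$ on $[-\alpha,\alpha]$. Truncate it to $|j|\le m$, shift it by $m+1$, and correct it by Lemma 3(i). This gives a null vector $\mathbf v$ whose $\ell_1$ distance from a shift of $g$ tends to zero.

Choose $s$ such that $\sqrt s>R(g)$ and some $s$ entries of $g$ carry more than half of $\|g\|_1$. Then (2) does not recover the restriction of $\mathbf v$ to the corresponding entries. If $\mathbf x_0$ has $s$ equal nonzero entries, then $R(\mathbf x_0+t\mathbf v)\to R(\mathbf v)<R(\mathbf x_0)$ as $t\to\infty$. So (1) fails as well. ∎

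## 4 Recovery order of the $L_1$ model

We now work in dimension $d$, and constants depend only on $d$. Let $Q=(-1,1)^d$ and let $\Omega=(\omega_1,\dots,\omega_m)$ be a list of points of $Q$. Write

$$\|f\|_\Omega^2=\frac1m\sum_i|f(\omega_i)|^2,\qquad \hat\nu(\xi)=\int e^{2\pi\mathrm i\xi\cdot t}\,d\nu(t).$$

**Definition 2.** The list $\Omega$ has property $S(\kappa,N)$ if every polynomial $g(\xi)=\sum_{\ell\in\mathbb Z^d,\ \|\ell\|_\infty\le N}a_\ell e^{\mathrm i\pi\ell\cdot\xi}$ satisfies

$$\|a\|_2\le2\|g\|_\Omega+\|a\|_1/\sqrt\kappa.$$

This is a robust form of the spherical section property used in [1, 22]. It concerns only the incoherent, Nyquist-rate matrix $(e^{\mathrm i\pi\ell\cdot\omega_i})$.

**Theorem 3.** *There are $C,\rho>0$, depending only on $d$, with the following property. Let $s,T\ge1$, and let $\Omega$ satisfy $S(\kappa,N)$ with $\kappa\ge Cs$ and $N\ge(s+T)^C$. Then every finite real measure $\nu$ on $[-T,T]^d$ that is nonnegative outside a set of at most $s$ points satisfies*

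$$\|\hat\nu\|_{L^2(\rho Q)}\le C\big(\|\hat\nu\|_\Omega+\hat\nu(0)_+\big).$$

Subtracting $\hat\nu(0)_+\delta_0$ from $\nu$ and increasing $s$ by one, we may assume $\hat\nu(0)\le0$. We may also assume $\nu\ne0$. Put $f=\hat\nu$ and $P=C(s+T)^2$ with $C$ large. Normalize $\nu$ so that

$$\max\{|f(z\xi)|:\xi\in\bar Q,\ z\in\mathbb C,\ |z|\le2\}=1.$$

The kernel $f((a-b)/2)$ has at most $s$ negative eigenvalues and nonpositive trace. Its trace norm is therefore controlled, and trace norms bound sums of Fourier coefficients, as in the theory of Hankel operators [23]. The obstacle is that clustered atoms let $|f|$ vary over exponentially many scales. We remove this variation with a convex weight.

### 4.1 A convex weight

Call $E:Q\to[0,\infty)$ a *gap* of a convex function $\psi$ if $\psi-E$ is affine. The variational problem below resembles log-concave maximum likelihood [24].

**Lemma 4.** *There is an even convex function $\psi:Q\to\mathbb R$ such that $p=|f|^2e^{-\psi}$ satisfies*

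$$\int_Qp=|Q|,\qquad \int_Q(3-E)_+\,p\le\int_Q(3-E)_+\quad\text{for every gap }E.\tag{7}$$

*For $0<\gamma<1$, the function $\psi$ is $C_\gamma P$-Lipschitz on $(1-\gamma)Q$, and there $|f|+|\nabla f|\le C_\gamma P^Ce^{\psi/2}$.*

*Proof.* Let $q_D$ be the Taylor polynomial of $f$ of degree $D$. By Cauchy's estimate, the homogeneous part of degree $j$ is at most $2^{-j}$ on $Q$. With Markov's inequality this gives

$$|f-q_D|\le2^{-D},\qquad|\nabla(f-q_D)|\le C2^{-D/2}\qquad\text{on }Q.\tag{8}$$

We first show that, with $\rho_0=2^{-d-2}$,

$$\int_{\rho_0Q}|f|^2\ge e^{-P}.\tag{9}$$

Choose $(\xi,z)$ attaining the maximum in the normalization. Let $\nu'$ be the image of $\nu$ under $t\mapsto2\pi\xi\cdot t$. It lives on $[-T',T']$, where $T'=2\pi dT$.

Expand $x\mapsto e^{\mathrm izx}$ by Newton's interpolation formula, using each of the $s$ exceptional points of $\nu'$ twice as a node. Divided differences of order $j$ are at most $2^je^{2T'}/j!$ in modulus. The last Newton polynomial is a square vanishing at the exceptional points, so its product with $\nu'$ is a nonnegative measure. Integrating the expansion gives

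$$1\le e^{2T'+2}(1+T')^{2s}\max_{j\le2s}\Big|\int x^j\,d\nu'\Big|.$$

For $D\ge2s$ these moments equal, in modulus, the derivatives of $r\mapsto q_D(r\xi)$ at 0. By Markov, Nikolskii and (8), they are at most

$$(D^2/\rho_0)^{2s}\,CD^d\big(\|f\|_{L^2(\rho_0Q)}+2^{-D}\big).$$

For $D=\lceil C(s+T)^2\rceil$, the product of all the prefactors is at most $2^{D-1}$. Thus $\|f\|_{L^2(\rho_0Q)}\ge2^{-D}$, which proves (9).

Now minimize

$$\mathcal J(\psi)=\int_Q\big(\psi+|f|^2e^{-\psi}\big)$$

over all convex $\psi:Q\to\mathbb R$. Since $\mathcal J$ is convex and $|f|$ is even, it suffices to consider even $\psi$ with $\mathcal J(\psi)\le\mathcal J(0)\le|Q|$. Put $\lambda=-\psi(0)=-\min\psi$. Jensen's inequality on cubes of half-side $\gamma$ gives

$$0\le\psi+\lambda\le\gamma^{-d}(\lambda+1)\quad\text{on }(1-\gamma)Q.$$

Taking $\gamma=\frac12$ and using convexity along rays, we get $\psi\le(1-\lambda)/2$ on $\rho_0Q$. By (9), $e^{(\lambda-1)/2-P}\le|Q|(1+\lambda)$, so $-1\le\lambda\le CP$.

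All competitors are therefore bounded below by $-CP$, and are bounded and Lipschitz on $(1-\gamma)Q$ with constant $C_\gamma P$. The Arzelà–Ascoli theorem and Fatou's lemma produce a minimizer.

Adding constants to the minimizer gives the first identity in (7). For $0\le t\le1$, the function

$$\psi+t(3-E)_+=(1-t)\psi+t\max\{\psi,\psi-E+3\}$$

is convex. Differentiating $\mathcal J$ at $t=0^+$ gives the inequality in (7).

Finally, let $\xi\in(1-\gamma)Q$, and let $U$ be the cube of half-side $\gamma/(2P)$ around it. Then $\int_U|f|^2\le C_\gamma e^{\psi(\xi)}$. Choose $D=\lceil CP\rceil$ with $2^{-D}\le e^{-\lambda}$. Nikolskii's and Markov's inequalities for $q_D$ on $U$, together with (8), give the pointwise bounds. ∎

### 4.2 A covering adapted to the weight

For $x\in Q$ define

$$B(x)=\{u:\ x\pm u\in Q,\ \psi(x+u)+\psi(x-u)-2\psi(x)\le1\},\qquad V(x)=|B(x)|.$$

These symmetric convex sets are Macbeath regions. The next two lemmas adapt the cap covering method of [25, 26]. We repeatedly use that the second difference is convex in $u$ and vanishes at $u=0$.

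**Lemma 5.** *(i) If $y\in x+\frac12B(x)$, then $\frac13B(x)\subset B(y)\subset2B(x)$. Moreover, every gap satisfies $E(y)\le2E(x)+1$ and $E(x)\le2E(y)+1$.*

*(ii) For every $x$ there is a gap $E_x$ with $E_x\le2$ on $x+B(x)$ and $|\{E_x\le t\}|\le Ct^dV(x)$ for $t\ge1$.*

*Proof.* Let $D$ be a gap with $D(x)=0$.

(i) Write $y=x+v/2$ with $v\in B(x)$. For $u\in B(x)$, the identity $y\pm\frac u2=\frac12(x+v)+\frac12(x\pm u)$ and convexity of $D$ bound the second difference at $y$ with step $u/2$ by $3/2$. So $u/3\in B(y)$.

For $u\in B(y)$, the identity $x\pm\frac23u=\frac23(y\pm u)+\frac13(x-v)$ bounds the second difference at $x$ with step $2u/3$ by

$$\tfrac23\big(2D(y)+1+D(x-v)\big)\le\tfrac43.$$

So $u/2\in B(x)$.

Every gap is at most $2E(x)+1$ on $x+B(x)$. The last inequality in (i) follows from this and $x=\frac23y+\frac13(x-v)$.

(ii) Let $G=\{u:x+u\in Q,\ D(x+u)\le1\}$. Choose $l_1,\dots,l_d$ in the polar of $G$ with maximal $|\det|$. By Cramer's rule, each element of the polar is a combination of the $l_i$ with coefficients in $[-1,1]$. Hence

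$$\{u:\max_i|l_i\cdot u|<1/d\}\subset G\cap(-G)\subset2B(x).$$

Convexity gives $l_i\cdot u\le1+D(x+u)$. Therefore

$$E_x(x+u):=D(x+u)+\frac12-\frac1{2d}\sum_il_i\cdot u\ \ge\ \frac12D(x+u)$$

is a gap. It is at most 2 for $u\in B(x)\subset G\cap(-G)$.

If $E_x(x+u)\le t$, then each $l_i\cdot u\le3t$ and $\sum_il_i\cdot u\ge-2dt$. So $|l_i\cdot u|\le5dt$ for all $i$, and $u\in12d^2tB(x)$. ∎

Choose a maximal family of points $x_i$ whose cores $K_i=x_i+\frac1{28}B(x_i)$ are disjoint. Write $B_i,V_i,E_i$ for $B(x_i),V(x_i),E_{x_i}$, and put

$$I_i=x_i+\tfrac14B_i,\qquad J_i=x_i+\tfrac12B_i,\qquad p_i=\int_{I_i}p.$$

The sets $I_i$ cover $Q$. Indeed, the core of any $x$ meets some $K_i$, and Lemma 5(i) then gives $B(x)\subset6B_i$.

The sets $J_i$ have bounded overlap. Indeed, $y\in J_i$ implies $K_i\subset y+2B(y)$ and $|K_i|\ge cV(y)$.

From these facts, (7) and Lemma 5(ii), we get

$$\sum_iV_i\le C,\qquad \sum_ip_i\ge|Q|,\qquad p_i\le CV_i.\tag{10}$$

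**Lemma 6.** *There are constants $\gamma,\rho,\Gamma>0$ and a set $\mathcal G$ of indices with $\sum_{i\in\mathcal G}p_i\ge|Q|/2$ such that every $i\in\mathcal G$ satisfies:*

*(a) $x_i\in(1-\gamma)Q$;*

*(b) $\psi\ge M-1$ on $J_i$, where $M=\max_{\rho\bar Q}\psi$;*

*(c) $V_je^{-E_j(\pm x_i)/8}\le\Gamma V_i$ for all $j$ and both signs.*

*Proof.* By (10), it suffices to show that the cores of the indices violating each condition have small total volume.

If (a) fails, then $K_i\subset Q\setminus(1-2\gamma)Q$, because $x_i\pm B_i\subset Q$. This set has volume at most $C\gamma$.

For (b), take $\rho\le1/8$, let $\xi_0$ attain $M$, and put $E=\psi-\psi(0)$. If (b) fails, Lemma 5(i) gives $E<4E(\xi_0)\le E(4\xi_0)$ on $J_i$. The set $\{E<E(4\xi_0)\}$ is symmetric and convex, and it omits $4\xi_0$. It therefore lies in a slab $\{a:|l\cdot a|\le4\rho\|l\|_1\}$ with $l\neq0$, and has volume at most $C\rho$.

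For (c), fix $j$, a sign and an integer $t\ge1$. Consider the indices $i$ that violate (c) for this $j$ and sign and have $t-1\le E_j(\pm x_i)<t$. Since $\psi$ is even, $B(-x_i)=B_i$. By Lemma 5(i), the sets $\pm K_i$ lie in the convex set $S=\{E_j\le3t\}$, and each of their points $a$ satisfies

$$V(a)\le2^dV_i<\Big(\frac{\eta}{6t}\Big)^dV_j,\qquad\text{where }\eta=12t\big(\Gamma^{-1}e^{-(t-1)/8}\big)^{1/d}.$$

On the other hand, suppose that $\eta<1$ and $a\in(1-\eta)S+\eta x_j$. Then $a+\eta B_j\subset S$, so second differences at $a$ with steps in $\eta B_j$ are at most $6t$. This gives $V(a)\ge(\eta/(6t))^dV_j$.

The sets $\pm K_i$ thus avoid this homothetic copy of $S$, and their total volume is at most $d\eta|S|$. The same bound is trivial when $\eta\ge1$. Summing over $t$, $j$ and the sign gives at most $C\Gamma^{-1/d}$.

Now take $\gamma$, $\rho$ and $1/\Gamma$ small, depending only on $d$. ∎

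By (a) and Lemma 4, for $i\in\mathcal G$ the set $B_i$ contains a ball of radius $c/P$, and $J_i\subset(1-\gamma/2)Q$. In particular, $\mathcal G$ has at most $CP^d$ elements.

### 4.3 Proof of Theorem 3

Define the bounded even functions

$$W(a)=\sum_{i\in\mathcal G}V_i^{-1}\big(1_{J_i}(a)+1_{J_i}(-a)\big),\qquad w=(We^{-\psi})^{1/4}.$$

By (c), Lemma 5(i) and bounded overlap,

$$W\le CV_j^{-1}e^{E_j/4}\quad\text{for every }j.\tag{11}$$

Let $\mathcal M$ be the operator on $L^2(Q)$ with kernel $w(a)f(\frac{a-b}2)w(b)$. It is the integral against $\nu$ of the positive rank-one operators generated by the functions $w(a)e^{\mathrm i\pi a\cdot t}$. So it is self-adjoint and trace class, and it has at most $s$ negative eigenvalues. Its trace is $f(0)\|w\|_2^2\le0$. Therefore

$$\|\mathcal M\|_{\rm tr}\le2\sqrt s\,\|\mathcal M\|_{\rm HS}.$$

For $\xi\in I_j$, we use (11) and the fact that $\psi-E_j$ is affine:

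$$\begin{aligned}|f(\xi)|^2w(\xi+u)^2w(\xi-u)^2&=p(\xi)\,e^{E_j(\xi)-\frac12E_j(\xi+u)-\frac12E_j(\xi-u)}\sqrt{W(\xi+u)W(\xi-u)}\\&\le Cp(\xi)\,V_j^{-1}e^{-3E_j(\xi+u)/8}.\end{aligned}$$

By Lemma 5(ii), the integral in $u$ is at most $Cp(\xi)$. Integrating in $\xi$ gives $\|\mathcal M\|_{\rm HS}\le C$, and hence $\|\mathcal M\|_{\rm tr}\le C\sqrt s$.

We now localize. For $i\in\mathcal G$ put $L_i=\psi-E_i$ and $w_i=V_i^{-1/4}e^{-L_i/4}1_{J_i}$. Then $\sum_iw_i^2\le Cw^2$. Define

$$g_i(\xi)=f(\xi)\int w_i(\xi+u)w_i(\xi-u)\,du=V_i^{-1/2}f(\xi)e^{-L_i(\xi)/2}\,\big|(J_i-\xi)\cap(\xi-J_i)\big|.$$

The last factor vanishes off $J_i$, is at most $V_i$, and is at least $4^{-d}V_i$ on $I_i$. Using (10) for the first estimate below, and (b), Cauchy–Schwarz and bounded overlap for the second, we obtain

$$\sum_{i\in\mathcal G}\|g_i\|_{L^2(Q)}\ge c\sum_{i\in\mathcal G}\sqrt{V_ip_i}\ge c,\qquad \sum_{i\in\mathcal G}\|g_i\|_\Omega\le Ce^{-M/2}\|f\|_\Omega.\tag{12}$$

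The $\ell$-th Fourier coefficient of $g_i$ on $Q$ is $a_{i\ell}=4^{-d}\langle\mathcal Mv_{i\ell},u_{i\ell}\rangle$, where

$$u_{i\ell}(a)=\frac{w_i(a)}{w(a)}e^{\mathrm i\pi\ell\cdot a/2},\qquad v_{i\ell}(b)=\frac{w_i(-b)}{w(b)}e^{\mathrm i\pi\ell\cdot b/2}$$

and $0/0=0$. Both families are Bessel systems with bound $C$, by Parseval's identity on $2Q$ and $\sum_iw_i^2\le Cw^2$. The spectral decomposition of $\mathcal M$ and Cauchy–Schwarz give

$$\sum_{i\in\mathcal G}\sum_\ell|a_{i\ell}|\le C\|\mathcal M\|_{\rm tr}\le C\sqrt s.\tag{13}$$

It remains to pass to polynomials. The volume factor in $g_i$ is $C$-Lipschitz, because convex subsets of $Q$ have bounded perimeter. Also $|\nabla L_i|\le CP$, because $|\psi-L_i|\le2$ on a ball of radius $c/P$. By Lemma 4, each $g_i$ is therefore $P^C$-Lipschitz. It vanishes near $\partial Q$, so its Fejér mean of degree $N$ approximates it uniformly within $P^CN^{-1/2}$.

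Apply $S(\kappa,N)$ to these Fejér means and sum over $\mathcal G$. By (12) and (13),

$$c\le Ce^{-M/2}\|f\|_\Omega+C\sqrt{s/\kappa}+P^CN^{-1/2}.$$

The hypotheses on $\kappa$ and $N$ make the sum of the last two terms at most $c/2$. Thus $e^M\le C\|f\|_\Omega^2$, and

$$\int_{\rho Q}|f|^2\le e^M\int_Qp\le C\|f\|_\Omega^2.\qquad∎$$

### 4.4 Random frequencies

**Corollary 1.** *Let $s,T\ge1$ and $m\ge Cs\log^2(2s)\log(s+T)$. Each assertion below holds with probability at least $1-2e^{-cm/s}$.*

*(i) Let the $\omega_i$ be independent and uniform on $Q$. Consider any nonnegative measure $\mu_0$ supported on at most $s$ points of $[-T,T]^d$, and any data $y$ with $\|y-\hat\mu_0\|_\Omega\le\epsilon$. Let $\mu$ have minimal mass among the nonnegative measures on this cube with $\|y-\hat\mu\|_\Omega\le\epsilon$. Then*

$$\|\hat\mu-\hat\mu_0\|_{L^2(\rho Q)}\le C\epsilon.$$

*In particular, $\mu=\mu_0$ when $\epsilon=0$.*

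*(ii) Simultaneously for all $F$ and $n$ with $n/F\le T$, model (2) with the matrix (3) and $\mathcal X=\mathbb R^n_+$ recovers every $s$-sparse signal.*

*Proof.* Lemma 1 gives $S(Cs,\lceil(s+T)^C\rceil)$ with the stated probability.

(i) Apply Theorem 3 to $\nu=\mu-\mu_0$, which has $\hat\nu(0)\le0$ and $\|\hat\nu\|_\Omega\le2\epsilon$. If $\epsilon=0$, the entire function $\hat\nu$ vanishes on a cube, so $\nu=0$.

(ii) Take $d=1$ and $\omega_i=\pm w_i$ with independent random signs. Let $\mathbf x=\mathbf x_0+\mathbf h$ be feasible with $\|\mathbf x\|_1\le\|\mathbf x_0\|_1$. The measure

$$\nu=\sum_jh_j(\delta_{j/F}+\delta_{-j/F})$$

has at most $2s$ negative atoms. It satisfies $\hat\nu(0)\le0$ and $\|\hat\nu\|_\Omega=0$. By Theorem 3, $\mathbf h=0$. ∎

Under Assumption A we may take $T=m^K$. The order of the nonnegative $L_1$ model is then at least $c_Km/\log^3m$, with $c_K$ independent of $F$. This completes the table.

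## 5 Conclusions

On the oversampled DCT, the sign constraint makes $L_1$ minimization insensitive to coherence: it recovers every nonnegative signal up to almost linear sparsity. Dividing by the $L_2$ norm destroys this property. The recovery order falls to $(1+o(1))\log m/(8\log\cot\frac{\pi}{2F})$. A better solver cannot repair this, because beyond that order the true signal may fail to be stationary.

These results concern uniform recovery and are asymptotic. They do not contradict the good behavior of $L_1/L_2$ on the random signals tested in [1]. The exact power of $\log m$ in the order of the nonnegative $L_1$ model remains undetermined.
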